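\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\DR}{\widehat{V}^{\mathrm{DR}}}
\newcommand{\OR}{\widehat{V}^{\mathrm{DR}*}}

\title{A Short Proof of the Oracle Property for\\ Off-Policy Evaluation in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ride-sharing platform often has to evaluate a policy from one trajectory of length $T$, recorded in $N$ interacting regions. Shi, Wan, Song, Luo, Zhu and Song proposed a doubly-robust mean-field estimator for this task. Their main theorem says that it is asymptotically normal at rate $(NT)^{-1/2}$, with the variance of an oracle that knows the nuisance functions. We give a short proof from first principles, with the same function classes, the same nuisance rates and the same range of $N$. One inequality in expectation controls both the effect of estimating the nuisance functions and the quadratic variation of the oracle. The proof needs no chaining, Talagrand-type inequality, coupling or limit theorem for mixing arrays. We make explicit two conditions that the original proof uses without listing, and show by example that neither can be omitted.
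\end{abstract}

\section{Introduction}

In a two-sided market such as ride-sharing, a subsidy offered in one region changes the supply in other regions and at later times. \citet{shi} treat the $N$ regions as the agents of a Markov decision process observed for $T$ periods. They estimate the long-run value of a target policy by fitting a local Q-function and a local density ratio for each agent and combining them in a doubly-robust score. Their main result, Theorem 3 in the arXiv version, is the \emph{oracle property}: to order $(NT)^{-1/2}$, the estimator behaves as if these nuisance functions were known.

A proof must overcome two difficulties. The first is that the nuisance functions are fitted on the same dependent observations on which the score is evaluated, within classes whose complexity grows with $T$. The second is that $N$ may diverge while the agents remain dependent. The remainder must then be much smaller than the sampling error of a single agent.

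The original argument starts from a tail inequality for empirical processes. That inequality is assembled from Berbee's coupling, the Talagrand-type bound in \citet{adam} and the chaining bound of \citet{cck}. The remainder is then split into five sums. These are handled by localization to shrinking neighborhoods, a Bernstein inequality for mixing sequences and union bounds over the agents. The normal limit is taken from \citet{fz}. We know of no other proof of the theorem, and our aim is to give an elementary one.

Doubly-robust evaluation for a single agent was developed by \citet{ku} and \citet{liao}, building on the stationary density ratios of \citet{liu}. Closest to our treatment of the oracle is \citet{mw}, who use the martingale structure of the Bellman residuals. They fit the nuisance functions on a separate sample, so the first difficulty does not arise. Localized complexity bounds yield inference without sample splitting in other sampling models \citep[see e.g.,][]{cnss,cc}.

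Our main tool comes from least-squares regression. There it is known that subtracting a quadratic term from an empirical process gives fast rates without localization \citep{lbw,lrs}. Lemma \ref{lem:key} below is such an \emph{offset} inequality, and its first step is a variant of the symmetrization and finite-class bounds of \citet{lrs}. Its second step, which passes to mixing data through widely spaced subsamples, follows \citet{yu} and \citet{bg}. Our characteristic function computation is that of \citet{mcleish}. We claim none of these devices as new, and we prove each in the form we need.

This paper makes three contributions. First, we observe that the rate conditions of the theorem are exactly those under which an offset with a \emph{constant} coefficient suffices. Applied once to the whole score of agent $i$, it gives
\[
|\text{estimator}_i-\text{oracle}_i|\le C\,(\text{nuisance error}_i)^2+\xi_i,
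\qquad \E\xi_i\le C\nu T^{-1}\log^2T,
\]
where $\nu$ is the VC index of the nuisance classes. Both terms are negligible by hypothesis. Expectations can be averaged over agents whatever their dependence, so no tail bound is needed.

Second, the same lemma, applied to a single function, shows that the quadratic variation of the oracle is nearly constant. Normality follows in a few lines. The entire proof of the oracle property is in Appendices \ref{pf:key}--\ref{pf:main}, and it imports none of the empirical process or limit theorems mentioned above.

Third, we clarify the hypotheses. The original proof treats the rewards as stationary and mixing, and it uses a balance identity for the density ratio. Neither appears in the printed statement, which is false if either is left out (Appendix \ref{app:ex}). We therefore state both.

Sections \ref{sec:frame} and \ref{sec:ope} recall the model and the estimator. Section \ref{sec:theory} states the results and Section \ref{sec:disc} comments on them. The appendices treat the two conditions, the proofs and two extensions, in that order.

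\section{A Markov framework for multiple agents}\label{sec:frame}

The setting is that of \citet{shi}. At time $t$, agent $i$ has state $S_{i,t}$, action $A_{i,t}\in\{0,1\}$ and reward $R_{i,t}$. Bold letters collect these over the $N$ agents. Given $\bm S_t$ and all earlier observations, $\bm A_t$ is drawn from a behavior policy $b(\cdot|\bm S_t)$. Let $\cH_t$ be generated by the states and actions up to time $t$ and the rewards up to time $t-1$. The Markov and conditional mean independence assumptions are in force throughout.

\smallskip
\noindent (MA) Given $\cH_t$, the state $\bm S_{t+1}$ has law $\mathcal P(\cdot\,;\bm A_t,\bm S_t)$ for a kernel $\mathcal P$.

\smallskip
\noindent (CMIA) $\E(R_{i,t}|\cH_t)=r_i(\bm A_t,\bm S_t)$ for some functions $r_i$.

\smallskip
Fix a deterministic stationary target policy $\bm\pi=(\pi_1,\dots,\pi_N)$ with stationary state law $p_{\bm\pi}$. Under consistency and sequential randomization, its causal value is $V=N^{-1}\sum_iV_i$, where $V_i=\int r_i(\bm\pi(\bm s),\bm s)\,p_{\bm\pi}(d\bm s)$. The Q-function of agent $i$ is
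\[
Q_i^{\bm\pi}(\bm a,\bm s)=\sum_{t\ge0}\E^{\bm\pi}\{r_i(\bm A_t,\bm S_t)-V_i\mid \bm A_0=\bm a,\bm S_0=\bm s\},
\]
where the actions after time $0$ follow $\bm\pi$. As in the original paper, this definition presupposes convergence to the steady state under $\bm\pi$ that is fast enough for the series to be summed and integrated term by term. Separating its first term gives the Bellman equation
\begin{equation}\label{eq:bell}
\E\{R_{i,t}+Q_i^{\bm\pi}(\bm\pi(\bm S_{t+1}),\bm S_{t+1})-Q_i^{\bm\pi}(\bm A_t,\bm S_t)-V_i\mid\cH_t\}=0 .
\end{equation}

\section{Off-policy evaluation with mean-field approximation}\label{sec:ope}

\subsection{Local importance weights}
Let $m_i^a(\bm a)$ and $m_i^s(\bm s)$ be given summaries of the actions and states around agent $i$, such as averages over its neighbors. There are two mean-field conditions.

\smallskip
\noindent (MF1) $r_i(\bm a,\bm s)=\bar r_i(a_i,m_i^a(\bm a),s_i,m_i^s(\bm s))$ for some functions $\bar r_i$.

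\smallskip
\noindent (MF2) $Q_i^{\bm\pi}(\bm a,\bm s)=\bar Q_i(a_i,m_i^a(\bm a),s_i,m_i^s(\bm s))$ for some functions $\bar Q_i$.

\smallskip
Write $\St_{i,t}=(m_i^a(\bm\pi(\bm S_t)),S_{i,t},m_i^s(\bm S_t))$ and $X_{i,t}=(\pi_i(\bm S_t),\St_{i,t})$. Let $p_{i,b}$ and $p_{i,\bm\pi}$ be the stationary laws of $\St_{i,t}$ under $b$ and $\bm\pi$, and let $\omega_i=dp_{i,\bm\pi}/dp_{i,b}$. Put
\[
J_{i,t}=\frac{\I\{A_{i,t}=\pi_i(\bm S_t),\ m_i^a(\bm A_t)=m_i^a(\bm\pi(\bm S_t))\}}{b_i(\St_{i,t})},
\]
where $b_i(\St_{i,t})$ is the probability of the event in the numerator given $\St_{i,t}$. At stationarity,
\begin{equation}\label{eq:one}
\E(J_{i,t}|\St_{i,t})=1\qquad\text{and}\qquad \E\{\omega_i(\St_{i,t})J_{i,t}\}=1 .
\end{equation}

\subsection{Doubly-robust estimator}
Let $O_t=(\bm S_t,\bm A_t,\bm R_t,\bm S_{t+1},\bm A_{t+1})$. For a triple $\theta=(v,Q,w)$, define the score
\[
\psi_{i,\theta}(O_t)=v+w(\St_{i,t})J_{i,t}\{R_{i,t}+Q(X_{i,t+1})-Q(X_{i,t})-v\}.
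\]
This is the score of \citet{shi}, because $(A_{i,t},m_i^a(\bm A_t),S_{i,t},m_i^s(\bm S_t))=X_{i,t}$ whenever $J_{i,t}\ne0$. Let $\widehat\theta_i=(\widehat V_i,\widehat Q_i,\widehat\omega_i)$ be computed from the whole sample, with population limit $\theta_i^*=(V_i^*,Q_i^*,\omega_i^*)$. The estimator and its oracle version are
\[
\DR=\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\psi_{i,\widehat\theta_i}(O_t),\qquad
\OR=\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\psi_{i,\theta_i^*}(O_t).
\]
As in that paper, the limits satisfy $\omega_i^*=\omega_i$ under (MF1) and $(V_i^*,Q_i^*)=(V_i,\bar Q_i)$ under (MF2). Set $\delta_{i,t}=R_{i,t}+Q_i^*(X_{i,t+1})-Q_i^*(X_{i,t})-V_i^*$. Multiplying \eqref{eq:bell} by $J_{i,t}$ shows that
\begin{equation}\label{eq:md}
\E(J_{i,t}\delta_{i,t}\mid\cH_t)=0\qquad\text{under (MF2).}
\end{equation}

\section{Theoretical results}\label{sec:theory}

We state the offset inequality and then the guarantees that follow from it. Limits are taken as $T\to\infty$. The number $N$, the system and the function classes may all vary with $T$. Constants do not depend on $i$, $N$ or $T$.

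\subsection{A key lemma}
For variables $Z_0,\dots,Z_{T-1}$ with common law $P$, write $P_Tf=T^{-1}\sum_tf(Z_t)$ and $Pf=\E f(Z_0)$. Call them \emph{geometrically mixing} if there are constants $\kappa_0>0$ and $0<\rho<1$ with the following property. For $1\le q\le t<T$, the joint law of $(Z_0,\dots,Z_{t-q})$ and $Z_t$ is within $\kappa_0\rho^q$, in total variation, of the product of its two marginals. Exponentially $\beta$-mixing sequences have this property by definition. All function classes are taken to be pointwise measurable.

\begin{lemma}\label{lem:key}
Let $T\ge2$ and let $Z_0,\dots,Z_{T-1}$ be geometrically mixing with common law $P$. Let $\cF$ be a class of functions bounded in absolute value by $L$. Suppose that, for every finitely supported probability measure $\mu$, the class contains an $(L/T)$-net in $L^1(\mu)$ with at most $K$ elements. Then there is a random variable $\xi\ge0$ such that
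\[
|P_Tf-Pf|\le \frac{Pf^2}{L}+\xi\quad\text{for all }f\in\cF,
\qquad \E\xi\le \frac{CL\log(3K)\log T}{T},
\]
where $C$ depends only on $\kappa_0$ and $\rho$.
\end{lemma}

\subsection{Statistical guarantees}
Let $\|\cdot\|_i$ be the norm of $L^2(p_{i,b})$. We measure the nuisance error by
\[
d_i^2(\theta)=|v-V_i^*|^2+\max_{a\in\{0,1\}}\|Q(a,\cdot)-Q_i^*(a,\cdot)\|_i^2+\|w-\omega_i^*\|_i^2 .
\]
The next four conditions are those of \citet{shi}. Condition (A0) collects the requirements of their Theorem 1, with the bounds on the nuisance parameters read as bounds on their limits.

\smallskip
\noindent (A0) $|R_{i,t}|$, $|V_i^*|$, $|Q_i^*|$, $|\omega_i^*|$ and $1/b_i$ are at most a constant $M$, and $NT\,\mathrm{Var}(\OR)\to\sigma^2>0$.

\smallskip
\noindent (A1) $\{(\bm S_t,\bm A_t)\}$ is strictly stationary and $\beta$-mixing with $\beta(q)\le\kappa_0\rho^q$.

\smallskip
\noindent (A2) $\widehat Q_i\in\mathcal Q$ and $\widehat\omega_i\in\mathcal W$, where both classes have envelopes bounded by $M$ and are of VC type with index $1\le\nu=O(T^\kappa)$, $\kappa<1$. Thus, for $0<\epsilon\le1$ and every finitely supported probability measure $\mu$, each contains an $\epsilon M$-net in $L^2(\mu)$ of size at most $(c_0/\epsilon)^\nu$, with $c_0$ a constant. Moreover, $N^{-1}\sum_i|\widehat V_i-V_i^*|=o_p(1)$ and $\max_id_i(V_i^*,\widehat Q_i,\widehat\omega_i)=o_p(1)$.

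\smallskip
\noindent (A3) $\max_id_i^2(\widehat\theta_i)=o_p((NT)^{-1/2})$ and $N\nu^2\log^4(NT)=o(T)$.

\smallskip
The original proof also relies on reward mixing and on a balance identity.

\smallskip
\noindent (RM) Condition (A1) holds for $\{(\bm S_t,\bm A_t,\bm R_t)\}$.

\smallskip
\noindent (BI) For every $i$ and every bounded measurable $h$,
\[
\E\{\omega_i(\St_{i,0})J_{i,0}\,h(X_{i,1})\}=\E\{\omega_i(\St_{i,0})J_{i,0}\,h(X_{i,0})\}=\E_{\bm S_0\sim p_{\bm\pi}}h(X_{i,0}).
\]

\citet{shi} use (RM) when they apply a mixing limit theorem to scores that contain the rewards. They display (BI) in the proof of their Theorem 1, and use it again to center the term $\eta_2$ in the proof of their Theorem 3. Appendix \ref{app:bi} derives (BI) from the local Markov property on which their density ratio estimator is built.

\begin{thm}\label{thm:oracle}
Assume (A0), (RM), (MF2) and $N\log T=o(T)$. Then $\sqrt{NT}(\OR-V)\stackrel d\to \mathcal N(0,\sigma^2)$.
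\end{thm}

\begin{thm}[double robustness]\label{thm:dr}
Assume (A0)--(A2) and (RM). If (MF2) holds, or if (MF1) and (BI) hold, then $\DR-V=o_p(1)$, however fast $N$ grows.
\end{thm}

\begin{thm}[oracle property]\label{thm:main}
Assume (A0)--(A3), (RM), (BI), (MF1) and (MF2). Then
\[
\DR-\OR=o_p((NT)^{-1/2})\qquad\text{and}\qquad\sqrt{NT}(\DR-V)\stackrel d\to\mathcal N(0,\sigma^2).
\]
Only the first equality in (BI) is needed, and only for $h=Q-Q_i^*$ with $Q\in\mathcal Q$.
\end{thm}

Theorem \ref{thm:main} is the main result. Theorem \ref{thm:oracle} is the case of the original Theorem 1 that it requires; the case of (MF1) is treated in Appendix \ref{app:mf1}. Appendix \ref{app:norm} removes (RM) from Theorem \ref{thm:dr} and from the first conclusion of Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

The proof is short because the bias of a doubly-robust score is already bounded by the squared nuisance error. Allowing the empirical process an error of the same order therefore costs nothing, and what remains can be bounded with one net at scale $1/T$. We do not recover the tail inequality of \citet{shi}, since the theorem does not need it.

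The argument also gives slightly more than stated. The maximum over agents in (A3) may be replaced by the average, provided that $\max_i|\widehat V_i-V_i^*|\le1$ with probability tending to one. Like the original theorem, ours takes the nuisance rates and the order of the oracle variance as hypotheses. Verifying them for a given learner and spatial model is a separate question.

\appendix

\section{More on the assumptions}

\subsection{A sufficient condition for the balance identity}\label{app:bi}
Suppose that, under $\mathcal P$, the law of $\St_{i,t+1}$ given $(\bm S_t,\bm A_t)$ depends only on $(\St_{i,t},A_{i,t},m_i^a(\bm A_t))$. This is the hypothesis of Lemma 1 of \citet{shi}. Suppose also that $\pi_i(\bm S_t)$ is determined by $\St_{i,t}$, as it is for all policies in their experiments. We claim that (BI) holds.

On the event $J_{i,t}\ne0$, the triple above is a fixed function of $\St_{i,t}$, and it is the same function when all agents follow $\bm\pi$. In both cases, therefore, $\St_{i,t+1}$ is drawn from the same kernel $\mathcal K_i(\St_{i,t},\cdot)$. Stationarity under $\bm\pi$ gives $p_{i,\bm\pi}\mathcal K_i=p_{i,\bm\pi}$. By \eqref{eq:one}, weighting the data by $\omega_i(\St_{i,0})J_{i,0}$ gives $\St_{i,0}$ the law $p_{i,\bm\pi}$, and hence gives $\St_{i,1}$ the law $p_{i,\bm\pi}\mathcal K_i=p_{i,\bm\pi}$. Since $X_{i,t}$ is a function of $\St_{i,t}$, the claim follows.

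\subsection{Neither condition can be omitted}\label{app:ex}
In both examples the actions are independent fair coins, $\bm\pi$ always selects action $1$, and $r_i=0$. Thus $V_i=0$ and $Q_i^{\bm\pi}=0$, so (MF1) and (MF2) hold.

\smallskip
\noindent\textbf{Without (BI).} Place three agents on the path $1$--$2$--$3$ and use neighbor averages. Let the rewards be independent fair signs. Let $S_{2,t}=S_{3,t}=0$ and $S_{1,t+1}=A_{3,t}$, with $S_{1,0}$ a fair coin. The density ratios at time $t$ are $2S_{1,t}$, $2S_{1,t}$ and $1$, and $J_{1,t}=4A_{1,t}A_{2,t}$. Take $\widehat Q_1(X_{1,t})=T^{-1/3}S_{1,t}$ and let every other nuisance estimate be exact. Then (A0)--(A3) and (RM) hold, but
\[
\DR-\OR=\frac{T^{-1/3}}{3T}\sum_{t<T}8S_{1,t}A_{1,t}A_{2,t}(A_{3,t}-S_{1,t})=-T^{-1/3}\{1/6+o_p(1)\}.
\]
Hence $\sqrt{NT}(\DR-V)\to-\infty$ in probability.

\smallskip
\noindent\textbf{Without (RM).} Take one agent with constant state and constant mean-field functions. Let $R_{1,t}=\zeta\varepsilon_t$, where the $\varepsilon_t$ are independent fair signs and $\zeta\in\{0,1\}$ is a single independent fair coin. With exact nuisance estimates, $\DR=\OR=2\zeta T^{-1}\sum_tA_{1,t}\varepsilon_t$. Conditions (CMIA), (A0)--(A3) and (BI) hold with $\sigma^2=1$. Yet $\DR=V$ with probability at least $1/2$, which rules out the normal limit.

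\section{Proofs}
The letter $C$ stands for a constant that may change between occurrences. Under (RM), the variables $O_t$ have a common law and are geometrically mixing, with a larger $\kappa_0$. After Appendix \ref{pf:key}, $P$ and $P_T$ refer to these variables.

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}
Rescale so that $L=1$. Enlarge $\cF$ to $\cF\cup(-\cF)\cup\{0\}$, whose nets have at most $3K$ elements. For a nonempty set $I$ of times, let
\[
\xi_I=\sup_{f\in\cF}\Big\{\frac1{|I|}\sum_{t\in I}f(Z_t)-Pf-Pf^2\Big\}\in[0,2].
\]
We take $\xi=\xi_{\{0,\dots,T-1\}}$. Only its mean has to be bounded.

\smallskip
\noindent\textbf{Step 1: independent observations.} Suppose that $(Z_t)_{t\in I}$ are independent, and let $n=|I|$. Put $\phi(a,b)=a-b-b^2$. For $a,b\in[-1,1]$,
\begin{equation}\label{eq:two}
\frac{e^{\phi(a,b)/8}+e^{\phi(b,a)/8}}2=e^{-(a^2+b^2)/16}\cosh\frac{(a-b)(2+a+b)}{16}\le1,
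\end{equation}
because $\cosh x\le e^{x^2/2}$ and $(a-b)^2/32\le(a^2+b^2)/16$. If $(Z_t')$ is an independent copy of the sample, Jensen's inequality gives
\[
\E\xi_I\le\E\sup_{f\in\cF}\frac1n\sum_{t\in I}\phi(f(Z_t),f(Z_t')).
\]
The right side is unchanged if each pair $(Z_t,Z_t')$ is swapped according to an independent fair coin. Let $\Phi(f)$ be the sum over $I$ after swapping. Condition on the $2n$ points, so that only the coins are random, and choose a $(1/T)$-net $\mathcal G$ for their empirical measure. Since $\phi$ is $3$-Lipschitz in each argument, moving $f$ to its nearest point in $\mathcal G$ changes $\Phi(f)/n$ by at most $6/T$. By \eqref{eq:two}, each $e^{\Phi(g)/8}$ has conditional mean at most one. Hence, conditionally,
\[
\E\max_{g\in\mathcal G}\Phi(g)\le8\log\sum_{g\in\mathcal G}\E e^{\Phi(g)/8}\le8\log(3K).
\]
It follows that $\E\xi_I\le 8\log(3K)/n+6/T$.

\smallskip
\noindent\textbf{Step 2: mixing observations.} Choose an integer $1\le q\le C\log T$ with $\kappa_0\rho^q\le T^{-2}$. Partition the times into their nonempty residue classes $I$ modulo $q$. Detach the variables of a class one at a time, starting from the last. By the triangle inequality, their joint law is within $|I|T^{-2}\le1/T$ of the product law in total variation. As $0\le\xi_I\le2$, Step 1 gives $\E\xi_I\le8\log(3K)/|I|+8/T$. Finally, $\xi\le\sum_I(|I|/T)\xi_I$, so $\E\xi\le\{8q\log(3K)+8\}/T$. \qed

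\subsection{Proof of Theorem \ref{thm:oracle}}\label{pf:oracle}
We have $\OR-V=T^{-1}\sum_tD_t$, where $D_t=N^{-1}\sum_i\omega_i^*(\St_{i,t})J_{i,t}\delta_{i,t}$ is a fixed function of $O_t$. Let $s^2=\E D_0^2$. By \eqref{eq:md}, the $D_t$ are martingale differences, so (A0) says that $Ns^2\to\sigma^2$. Thus
\begin{equation}\label{eq:facts}
|D_t|\le C,\qquad \E(D_t|\cH_t)=0,\qquad Ts^2/\log T\to\infty .
\end{equation}
Put $x_t=D_t/(s\sqrt T)$. We deduce from \eqref{eq:facts} that $\sum_tx_t\stackrel d\to\mathcal N(0,1)$, which proves the theorem.

\smallskip
\noindent\textbf{Step 1: quadratic variation.} Apply Lemma \ref{lem:key} to the single function $D_t^2$, with $L$ any large constant. Since $\E D_0^4\le Cs^2$, division by $s^2$ gives
\[
\E\Big|\sum_tx_t^2-1\Big|\le\frac CL+\frac{CL\log T}{Ts^2}.
\]
Letting $T\to\infty$ and then $L\to\infty$ shows that $\sum_tx_t^2\to1$ in probability.

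\smallskip
\noindent\textbf{Step 2: characteristic function.} We have $|x_t|\le\epsilon_T:=C/(s\sqrt T)\to0$. The variables $y_t=x_t\I(\sum_{j<t}x_j^2\le2)$ are martingale differences with $\sum_ty_t^2\le2+\epsilon_T^2$. With probability tending to one, $y_t=x_t$ for all $t$. Fix $\lambda\in\mathbb R$. The expansion $\log(1+\mathrm iz)=\mathrm iz+z^2/2+O(|z|^3)$ and bounded convergence give
\[
1=\E\prod_t(1+\mathrm i\lambda y_t)
=\E\exp\Big\{\mathrm i\lambda\sum_ty_t+\frac{\lambda^2}2\sum_ty_t^2+O(\epsilon_T)\Big\}
=e^{\lambda^2/2}\,\E e^{\mathrm i\lambda\sum_tx_t}+o(1).
\]
So the characteristic function of $\sum_tx_t$ tends to $e^{-\lambda^2/2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Let $\Theta_i=[V_i^*-1,V_i^*+1]\times\mathcal Q\times\mathcal W$ and $f_{i,\theta}=\psi_{i,\theta}-\psi_{i,\theta_i^*}$. We bound the fluctuation and the mean of $f_{i,\theta}$ over $\Theta_i$, and then average over the agents.

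\smallskip
\noindent\textbf{Step 1: fluctuation.} Every factor in the score is bounded. Hence, for $\theta,\theta'\in\Theta_i\cup\{\theta_i^*\}$,
\[
|\psi_{i,\theta}-\psi_{i,\theta'}|(O_t)\le C\{|v-v'|+|Q-Q'|(X_{i,t})+|Q-Q'|(X_{i,t+1})+|w-w'|(\St_{i,t})\}.
\]
Taking $\theta'=\theta_i^*$ gives $|f_{i,\theta}|\le C$ and, by stationarity, $Pf_{i,\theta}^2\le Cd_i^2(\theta)$.

The same inequality supplies the nets. Given a finitely supported law $\mu$ for $O_t$, take a $(1/T)$-net for $v$. Take an $(M/T)$-net of $\mathcal Q$ for the average of the $\mu$-laws of $X_{i,t}$ and $X_{i,t+1}$, and an $(M/T)$-net of $\mathcal W$ for the $\mu$-law of $\St_{i,t}$. Their product yields a $(C/T)$-net of $\{f_{i,\theta}:\theta\in\Theta_i\}$ in $L^1(\mu)$ with at most $2T(c_0T)^{2\nu}$ elements. Lemma \ref{lem:key}, with $L$ a large constant, now gives $\xi_i\ge0$ such that
\begin{equation}\label{eq:fluct}
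|P_Tf_{i,\theta}-Pf_{i,\theta}|\le Cd_i^2(\theta)+\xi_i\quad\text{for all }\theta\in\Theta_i,
\qquad\E\xi_i\le\frac{C\nu\log^2T}{T}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: mean.} Write $\theta-\theta_i^*=(u,h,g)$ and $\Delta h=h(X_{i,1})-h(X_{i,0})$. Evaluate $g$ and $\omega_i^*=\omega_i$ at $\St_{i,0}$, and drop the subscripts of $J_{i,0}$ and $\delta_{i,0}$. The usual doubly-robust expansion, also used by \citet{shi}, reads
\[
f_{i,\theta}(O_0)=u(1-\omega_iJ)+\omega_iJ\Delta h+gJ\delta+gJ(\Delta h-u).
\]
The first three terms have mean zero, by \eqref{eq:one}, (BI) and \eqref{eq:md} respectively. The Cauchy--Schwarz inequality, applied to the fourth, gives $|Pf_{i,\theta}|\le Cd_i^2(\theta)$.

\smallskip
\noindent\textbf{Step 3: averaging.} By (A2) and (A3), with probability tending to one, $\widehat\theta_i\in\Theta_i$ for all $i$. On this event, Steps 1 and 2 give
\[
|\DR-\OR|\le\frac1N\sum_i|P_Tf_{i,\widehat\theta_i}|\le\frac CN\sum_id_i^2(\widehat\theta_i)+\frac1N\sum_i\xi_i .
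\]
The first term on the right is $o_p((NT)^{-1/2})$ by (A3). So is the second, by Markov's inequality, because
\[
\sqrt{NT}\;\E\Big(\frac1N\sum_i\xi_i\Big)\le C\Big(\frac{N\nu^2\log^4T}{T}\Big)^{1/2}\to0 .
\]
This proves the first assertion. Since (A3) implies $N\log T=o(T)$, the second follows from Theorem \ref{thm:oracle}. \qed

\subsection{Proof of Theorem \ref{thm:dr}}\label{pf:dr}
Step 1 of Appendix \ref{pf:main} used neither (A3), (BI) nor the mean-field conditions. Put $\widetilde\theta_i=(V_i^*,\widehat Q_i,\widehat\omega_i)\in\Theta_i$. The score is affine in $v$ with bounded slope, and $|Pf_{i,\theta}|\le(Pf_{i,\theta}^2)^{1/2}\le Cd_i(\theta)$. Therefore \eqref{eq:fluct} and (A2) give
\[
|\DR-\OR|\le\frac CN\sum_i\{|\widehat V_i-V_i^*|+d_i(\widetilde\theta_i)+d_i^2(\widetilde\theta_i)+\xi_i\}=o_p(1).
\]
The variance of $\OR$ tends to zero by (A0), so it remains to check that $\OR$ is unbiased. Under (MF2), this follows from \eqref{eq:md}. Under (MF1) and (BI), the terms in $V_i^*$ cancel in expectation by \eqref{eq:one}, and those in $Q_i^*$ cancel by (BI). What is left is
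\[
P\psi_{i,\theta_i^*}=\E\{\omega_i(\St_{i,0})J_{i,0}\,\bar r_i(X_{i,0})\}=\E_{\bm S_0\sim p_{\bm\pi}}\bar r_i(X_{i,0})=V_i ,
\]
as required. \qed

\section{Additional results}
Nothing in this appendix is needed for Theorems \ref{thm:oracle}--\ref{thm:main}. Write $Y_t=(\bm S_t,\bm A_t)$, which is a Markov chain with respect to $(\cH_t)$.

\subsection{Rewards that do not mix}\label{app:norm}
We show that \eqref{eq:fluct} holds under (A1) in place of (RM), with $Pf=\E f(O_0)$. Theorem \ref{thm:dr} and the first assertion of Theorem \ref{thm:main} then follow as before, since the means of the scores involve the rewards only through $r_i$.

Fix $i$ and let $e_t=R_{i,t}-r_i(\bm A_t,\bm S_t)$, so that $|e_t|\le2M$. If $R_{i,t}$ is replaced by $r_i(\bm A_t,\bm S_t)$, then $f_{i,\theta}$ becomes a function of $(Y_t,Y_{t+1})$ and the proof of \eqref{eq:fluct} applies. The part removed is the centered term $g(\St_{i,t})J_{i,t}e_t$, where $g=w-\omega_i^*$.

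Let the $U_t$ be independent and uniform on $[-1,1]$, independent of the data, and set $\eta_t=\mathrm{sign}\{e_t/(2M)-U_t\}$. Given the data, $\eta_t$ has mean $e_t/(2M)$. By (CMIA), it is a fair sign independent of $\cH_t'=\cH_t\vee\sigma(U_j:j<t)$. Thus the variables $Z_t=(Y_t,\eta_t)$ have a common law.

They are also geometrically mixing. Indeed, $Z_0,\dots,Z_{t-q}$ are $\cH'_{t-q+1}$-measurable. Given this $\sigma$-field, the law of $Z_t$ is the product of the law of $Y_t$ given $Y_{t-q+1}$ and that of a fair sign. Its expected total variation distance from the common law is at most $\beta(q-1)$. Lemma \ref{lem:key} therefore gives
\[
\Big|\frac1T\sum_tg(\St_{i,t})J_{i,t}\eta_t\Big|\le C\|g\|_i^2+\xi_i'\quad\text{for all }g\in\mathcal W-\omega_i^*,
\qquad \E\xi_i'\le\frac{C\nu\log^2T}T .
\]
Integrating out the $U_t$ replaces $\eta_t$ by $e_t/(2M)$ and $\xi_i'$ by its conditional mean given the data. This is the required bound for the part removed. \qed

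\subsection{The oracle under (MF1) alone}\label{app:mf1}
The original Theorem 1 places no restriction on $N$, but some restriction is necessary. Take constant states and mean-field functions, fair-coin actions, $\bm\pi\equiv\bm 1$ and $N=T^2$. Give all agents the same reward $\zeta_t$, where the $\zeta_t$ are independent, equal to $\pm1$ with probability $1/(2N)$ each and to $0$ otherwise. Then $NT\,\mathrm{Var}(\OR)=1+1/N$, while $\OR=V=0$ with probability at least $1-1/T$.

We show that the conclusion of Theorem \ref{thm:oracle} holds under (A0), (RM), (MF1) and (BI) when $N\log^3T=o(T)$. The argument is the martingale approximation of \citet{gordin}. By Appendix \ref{pf:dr}, the bounded variable $D_t=N^{-1}\sum_i\psi_{i,\theta_i^*}(O_t)-V$ has mean zero. Choose $1\le q\le C\log T$ with $\beta(q)\le T^{-2}$, and set
\[
G_t=\sum_{j=0}^{q-1}\E(D_{t+j}|\cH_t),\qquad D_t'=D_t+G_{t+1}-G_t-\E(D_{t+q}|\cH_t).
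\]
By (MA) and (CMIA), each $\E(D_{t+j}|\cH_t)$ is a function of $Y_t$ that does not depend on $t$. So $D_t'$ is a fixed function of $O_t$, with $|D_t'|\le Cq$ and $\E(D_t'|\cH_t)=0$.

The term $\E(D_{t+q}|\cH_t)$ is bounded and has $L^1$ norm at most $C\beta(q)$, so its $L^2$ norm is at most $C/T$. Telescoping gives $\|\sum_t(D_t'-D_t)\|_{L^2}\le Cq=o(\sqrt{T/N})$. Together with (A0), this yields $N\E(D_0')^2\to\sigma^2$. Hence $D_t'/q$ satisfies \eqref{eq:facts}, and the two steps of Appendix \ref{pf:oracle} show that $\sqrt{N/T}\sum_tD_t'\stackrel d\to\mathcal N(0,\sigma^2)$. By the $L^2$ bound, $\sqrt{N/T}\sum_tD_t=\sqrt{NT}(\OR-V)$ has the same limit. \qed

\end{document}
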